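# Exact Equilibria and Sharp Deterrence Thresholds for Neyman-Pearson Detection under Strategic Evasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector in a networked system must expect its inputs to be rewritten by an attacker who wants to avoid alarms. Hu, Chen, and Zhu modeled this conflict as a game with a Kullback-Leibler (KL) penalty of weight $\lambda$, and proposed a three-region attack under an existence assumption. We solve their attacker's problem globally without that assumption. The optimal attack has a wider uncertainty region than the proposed one. For a forward-looking attacker whose strategy is hidden, we prove that an equilibrium exists at every horizon and that its attack is unique. We then find the critical penalty that separates detection from evasion. It is the reciprocal of the Chernoff information for a passive detector. For a proactive detector it is the reciprocal of a Rényi divergence if the attack strategy is observed, and of a KL divergence if it is hidden. In the last case we compute the exact error exponent and show that no detector has a better one.

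## I. Introduction

Intrusion detection systems rely on statistical differences between normal and abnormal traffic. An evasive attacker can reduce these differences at a price, and a persistent one can pay early to avoid many later alarms. A defender needs to know how high that price must be for monitoring to work.

Hu, Chen, and Zhu [1] introduced a model in which this can be asked precisely. A normal or abnormal user (it) emits messages, an attacker (he) distorts their distribution at a KL penalty, and a detector (she) decides whether to raise an alarm. A passive detector ignores the attacker, while a proactive one thresholds her posterior belief.

Theorem 1 of [1] gives the optimal attack on a passive detector for one message. The central equilibrium result, Proposition 3, treats the proactive detector, assuming that a certain equation has a root in a prescribed interval. Proposition 5 repeats this solution stage by stage. Long-run performance and the advantage of proactive detection are studied numerically.

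Two information structures must be distinguished. In the derivation of [1, Proposition 3], the rejection region moves with the attacker's strategy, so that strategy is *observed*. In a perfect Bayesian equilibrium the detector cannot react to a change of strategy, so it is *hidden*. We treat both.

Our contributions are as follows.

1. We find all global solutions of the attacker's problem behind [1, Proposition 3], with no existence assumption. This also corrects the upper boundary of the uncertainty region (Theorem 1).
2. With a hidden strategy, we prove existence of equilibrium and uniqueness of the attack at every horizon (Theorem 2).
3. We find the best error exponents of any detector against a best-responding attacker (Theorem 3), and the critical penalty in all three scenarios (Theorem 4). Proactive detection always lowers the critical penalty when the strategy is hidden, but can raise it when the strategy is observed.

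Sections II and III treat the passive and proactive detectors. Section IV studies long horizons, Section V gives a case study, and Section VI concludes. Proofs are in the appendix.

### A. Related Works

Three-region densities with a geometric interpolation in the middle were found by Levy [2], and more generally by Gül and Zoubir [3], in minimax testing over KL balls. See [4] for recent asymptotic results. There the adversary solves a convex problem against a fixed test. The problem in Theorem 1 is nonconvex and discontinuous. Pooling at the receiver's threshold is familiar from Bayesian persuasion [5], and the contrast between observed and covert manipulation is studied in [6]. The passive model of [1] has a quantum extension [7].

Adversarial error exponents are known for hard constraints on the attacker [8], [9], and for an attacker who pays once to choose an i.i.d. law [10]. These works score one final decision. The game in [11] is analyzed to leading order in the stopping time of a sequential test. Here the attacker pays for every distorted message and gains from every missed alarm.

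The closest dynamic model we know is that of Ekmekci et al. [12]. They find a unique smooth Markov equilibrium in a Brownian stopping game with linear manipulation cost, and show that patience can destroy learning. We allow general message distributions and history-dependent strategies, with different payoffs.

We borrow the reduction to a zero-sum game from adversarial classification [10], [13], and the tilting method from classical testing [14]. Lemma 2 is in the spirit of entropy bounds in reputation theory [15].

## II. Problem Formulation of Passive Detectors

Under hypothesis $H_i$, the user emits i.i.d. messages $m_1,\dots,m_N\in M$ with law $F_i$. We assume that $F_0\ne F_1$ are mutually absolutely continuous, with positive densities $f_0,f_1$. Write
$$L=f_1/f_0,\qquad L_j=\prod_{k\le j}L(m_k),\qquad P_i=F_i^{\otimes N},$$
and let $\mathbb E_i$ be expectation under $P_i$. Fix a penalty $\lambda\in(0,\infty)$ and a threshold $\beta\in(0,\infty)$, and set
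$$\kappa=1/\lambda,\qquad s=\beta/(1+\beta),\qquad b=\min(1,\beta).$$

### A. The Threat Model

An *attack* is a pair of laws $Q_i\ll P_i$ for the distorted sequence. As in [1], it may depend on past messages but not on past alarms. Let $q_{i,j}$ be the density of the first $j$ messages under $Q_i$ with respect to $F_0^{\otimes j}$, with $q_{i,0}=1$.

A *rule* $\delta$ is a sequence of alarm probabilities $\delta_j:M^j\to[0,1]$. The miss rate, false alarm rate, and risk at stage $j$ are
$$P_M^j=\mathbb E_{Q_1}[1-\delta_j],\qquad P_F^j=\mathbb E_{Q_0}[\delta_j],\qquad r_j=P_M^j+\beta P_F^j.\tag{1}$$
A bar denotes the average over $1\le j\le N$. With $D$ the KL divergence, the attacker's cost is
$$J=\sum_{j=1}^N\mathbb E_{Q_1}[\delta_j]+\lambda D(Q_1\|P_1)+\lambda D(Q_0\|P_0).\tag{2}$$
For $N=1$ this is the objective of [1], and we write $\sigma_i$ for the density of $Q_i$. In general, by the chain rule, it is the sum of the expected stage costs.

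### B. Detector's Decision Rule

The *passive* detector uses $\delta_j=\mathbf 1\{L_j>\beta\}$, and the attacker best responds.

We use the Gibbs variational formula. For bounded $g$,
$$D(Q\|P)\ge \mathbb E_Q[g]-\ln\mathbb E_P[e^g],\tag{3}$$
with equality exactly when $dQ\propto e^g\,dP$. Put $A_j=\sum_{k\le j}(1-\delta_k)$. By (3), the unique best response to any fixed rule is
$$Q_0=P_0,\qquad \frac{dQ_1}{dP_1}=\frac{e^{\kappa A_N}}{Z},\qquad Z=\mathbb E_1[e^{\kappa A_N}]\ge1.\tag{4}$$
For the passive rule and $N=1$, this is [1, Theorem 1].

## III. The Formulation of Proactive Detectors

### A. Two Signaling Games

The proactive detector of [1] raises an alarm when the posterior probability of $H_0$ is below a level $\alpha$. With $\beta=\frac{p(H_0)}{p(H_1)}(\frac1\alpha-1)$, this means that almost everywhere
$$\delta_j=1\ \text{ on }\{q_{1,j}>\beta q_{0,j}\},\qquad \delta_j=0\ \text{ on }\{q_{1,j}<\beta q_{0,j}\}.\tag{5}$$
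Such a rule minimizes $r_j$ for the given attack. The minimum is
$$e_j=\mathbb E_0[\min(q_{1,j},\beta q_{0,j})],\qquad b=e_0\ge e_1\ge\dots\ge e_N,\tag{6}$$
where monotonicity follows from Jensen's inequality.

**Definition 1.** In the *observed* game, the attacker minimizes (2) after substituting $\delta_j=\mathbf 1\{q_{1,j}>\beta q_{0,j}\}$. In the *hidden* game, an equilibrium is an attack and a rule that satisfy both (4) and (5).

The form (4) is preserved by conditioning on a history, and both laws are equivalent to $P_0$. Thus a hidden equilibrium is sequentially rational at almost every history and needs no off-path beliefs.

### B. Equilibrium Analysis

For $N=1$, the observed game is the problem considered in the proof of [1, Proposition 3]. Let $\theta$ be the unique root in $(1,\infty)$ of
$$(1+\beta)\theta^s=1+\beta e^{-\kappa}\theta.\tag{7}$$
Appendix A shows that it is well defined and that $\theta>e^\kappa$.

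**Theorem 1 (Observed strategy).** *Let $N=1$ and let $F_0$ be atomless. There are $\zeta,c>0$ and a partition $M_0,M_*,M_1$ of $M$ with*
$$M_0=\{\zeta L<1\},\qquad \{1\le\zeta L<\theta\}\subseteq M_*\subseteq\{1\le \zeta L\le\theta\},$$
*such that the following are probability densities:*
$$(\sigma_0^*,\sigma_1^*)=\begin{cases}c\,(f_0,\ \beta\zeta f_1)&\text{on }M_0,\\ c\,(\zeta L)^s\,(f_0,\ \beta f_0)&\text{on }M_*,\\ c\,(f_0,\ \beta\zeta e^{-\kappa}f_1)&\text{on }M_1.\end{cases}\tag{8}$$
*This pair is a global minimizer, with cost $\lambda\ln(\beta\zeta c^2)$. Up to null sets, any other minimizer differs only in how $\{\zeta L=\theta\}$ is split between $M_*$ and $M_1$.*

Atomlessness, which is also assumed in [1, Lemma 1], is used only to split this level set.

**Remark.** Proposition 3 of [1] is (8) with $e^\kappa$ in place of $\theta$ and its own constant $\zeta'$. Theorem 1 improves it in two ways.

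* Assumption 3 of [1] requires $\zeta'L\ge1$ everywhere. This excludes Gaussian shifts. It also excludes every $\beta>1$, since it forces $\sigma_1\ge\beta\sigma_0$.
* By (8), an optimal ratio $\sigma_1/\sigma_0$ avoids the interval $(\beta,\beta\theta e^{-\kappa})$. So the pair in [1] is strictly suboptimal whenever $F_0(e^\kappa<\zeta'L<\theta)>0$.

For $\beta=1$, we have $\theta=e^{2\kappa}(1+\sqrt{1-e^{-\kappa}})^2$. On the scale of $\ln L$, the uncertainty region is then more than twice as wide as in [1].

**Theorem 2 (Hidden strategy).** *For every $N$, an equilibrium exists. The equilibrium rules are exactly the minimizers of the convex functional*
$$\Psi(\delta)=\ln\mathbb E_1[e^{\kappa A_N}]+\kappa\beta\sum_{j=1}^N\mathbb E_0[\delta_j].\tag{9}$$
*All equilibria have the same attack and the same risks $r_j$. For $N=1$, an equilibrium is*
$$\sigma_0=f_0,\qquad \sigma_1=\beta\zeta e^{-\kappa\delta}f_1,\qquad \delta=\min\{1,\max\{0,\lambda\ln(\zeta L)\}\},\tag{10}$$
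*where $\zeta$ normalizes $\sigma_1$.*

The proofs are in Appendices A and B.

## IV. Detectors under Repeated Observations

For $u\in[0,1]$, define $C(u)=-\ln\int f_1^uf_0^{1-u}$ and $dF_u=e^{C(u)}L^u\,dF_0$. We use the following standard facts. The function $C$ is continuous and strictly concave, is smooth on $(0,1)$, and vanishes at $0$ and $1$. Also $C'(u)=-\mathbb E_{F_u}[\ln L]$ and $C'(0+)=D(F_0\|F_1)\in(0,\infty]$. For $0<u<1$,
$$\begin{aligned}\rho_0(u)&:=D(F_u\|F_0)=C(u)-uC'(u),\\ \rho_1(u)&:=D(F_u\|F_1)=C(u)+(1-u)C'(u),\end{aligned}\tag{11}$$
and $\rho_0$ is strictly increasing.

Without an attacker, $(\rho_0(u),\rho_1(u))$ is the optimal tradeoff between the false alarm and miss exponents [14]. The attacker lowers this curve by exactly $1/\lambda$. Throughout this section, constants are independent of $j$ and $N$.

**Theorem 3 (Limits of all detectors).** *Let the attacker play (4), and fix $u\in(0,1)$.*

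*(a) If $\rho_1(u)>\kappa$, the rule $\delta_j=\mathbf 1\{L_j>\beta e^{-jC'(u)}\}$ has*
$$P_F^j=O(e^{-j\rho_0(u)}),\qquad P_M^j=O(e^{-j(\rho_1(u)-\kappa)}).$$

*(b) For all $K,\varepsilon>0$ there is $j_0$ with the following property. Every rule with $\sum_jP_M^j\le K$ and $P_F^j\le Ke^{-j\rho_0(u)}$ for all $j\le N$ satisfies*
$$P_M^j\ge e^{-j(\rho_1(u)-\kappa+\varepsilon)}\qquad(j_0\le j\le N).$$

*(c) Every rule satisfies $\bar P_M+\bar P_F\ge1-\lambda D(F_0\|F_1)$.*

We now define one threshold for each of the passive, observed, and hidden scenarios:
$$T_P=\max_uC(u),\qquad T_O=\frac{C(s)}{s},\qquad T_H=D(F_0\|F_1).$$
Here $T_P$ is the Chernoff information, and $T_O$ is the Rényi divergence $D_{1/(1+\beta)}(F_0\|F_1)$.

Say that the risk has *exponent* $\gamma$ if $r_j=O(e^{-\gamma j})$ and, for each $\varepsilon>0$, there is $j_0$ such that $r_j\ge e^{-(\gamma+\varepsilon)j}$ whenever $j_0\le j\le N$.

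**Theorem 4 (Deterrence thresholds).** *Limits below are taken as $N\to\infty$.*

*(a) Hidden strategy. If $\lambda T_H>1$, the equilibrium risk has exponent*
$$\gamma_H=\max_{0\le u\le1}\{C(u)-u/\lambda\}>0.$$
*With $u$ the maximizer,*
$$r_j\le\beta^{1-u}\Big(1+\frac{\kappa}{e^{\gamma_H}-1}\Big)e^{-\gamma_Hj}\qquad(1\le j\le N).\tag{12}$$
*No family of rules achieves $r_j=O(e^{-\gamma j})$ with $\gamma>\gamma_H$ against best responses.*

*If $\lambda T_H<1$, then $\bar r\to b$. Moreover, $(\bar P_F,\bar P_M)$ tends to $(0,1)$ if $\beta>1$, and to $(1-\lambda T_H,\ \beta\lambda T_H)$ if $\beta<1$.*

*(b) Passive detector. If $\lambda T_P>1$, the risk has exponent $T_P-1/\lambda$. If $\lambda T_P<1$, then $\bar P_M\to1$.*

*(c) Observed strategy. For each $N$, take any attack whose cost is within a fixed constant of the infimum. If $\lambda T_O>1$, then $\sum_{j\le N}r_j=O(1)$. If $\lambda T_O<1$, then $\bar r\to b$.*

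The proofs are in Appendices C and D. The value $b$ is the least risk of a detector who ignores all messages, so $\bar r\to b$ means that monitoring becomes worthless.

**Remark.** By strict concavity, $C(u)/u$ decreases strictly from $T_H$ to $0$. Hence $T_P<T_H$ and $T_O<T_H$. Evaluating $C(u)-u/\lambda$ at the maximizer of $C$ gives $\gamma_H>T_P-1/\lambda$. With a hidden strategy, the proactive detector therefore beats the passive one in both threshold and exponent.

On the other hand, $T_O\to0$ as $\beta\to\infty$. For large $\beta$ and $1/T_P<\lambda<1/T_O$, the passive risk decays exponentially, while a proactive detector facing an observed strategy gains asymptotically nothing from the messages.

## V. Case Study: Intrusion Detection Evasion

The log-in model of [1, Section V and Fig. 5] has $F_0=\mathrm{Bern}(0.292)$, $F_1=\mathrm{Bern}(0.966)$, and $\beta=6.533$. The table gives the critical penalties $1/T$ for this model and for a Gaussian shift.

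| Scenario | Log-in model | $\mathcal N(0,1)$ versus $\mathcal N(\mu,1)$ |
|---|---|---|
| Proactive, hidden strategy | 0.56 | $2/\mu^2$ |
| Passive | 2.60 | $8/\mu^2$ |
| Proactive, observed strategy | 6.50 | $2(1+\beta)/\mu^2$ |

Thus the reversal described above occurs in the log-in model. In the Gaussian model, $T_O<T_P$ exactly when $\beta>3$.

The repeated experiment in [1, Fig. 6] uses $\mathrm{Bern}(0.3)$, $\mathrm{Bern}(0.7)$, $\beta=0.9$, and $\lambda=0.75$. It reports convergence to perfect detection against a stage-by-stage attacker. Here $\lambda T_H\approx0.254$. By Theorem 3(c), a forward-looking attacker forces $\bar P_M+\bar P_F\ge0.745$ against every fixed rule and at every horizon.

## VI. Conclusion

We have solved the one-message evasion problem globally, characterized the hidden equilibrium at every horizon, and found the critical penalty in three scenarios. Whether awareness of evasion helps in the long run depends on whether the attacker can commit to an observed strategy. We have not treated the boundary cases $\lambda T=1$. For the observed game with $N>1$, the exact optimal attack and its error exponent remain open.

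## Appendix

### A. Proof of Theorem 1

The function $\Delta(z)=(1+\beta)z^s-1-\beta e^{-\kappa}z$ is strictly concave and tends to $-\infty$. Also
$$\Delta(1)=\beta(1-e^{-\kappa})>0,\qquad \Delta(e^\kappa)=(1+\beta)(e^{s\kappa}-1)>0.$$
So $\Delta$ has exactly one root $\theta>1$, and $\theta>e^\kappa$. It is positive on $[1,\theta)$ and negative beyond $\theta$.

*Step 1: pointwise minimization.* Let $\phi(x|a)=x\ln(x/a)-x$. On $x\ge0$, it has minimum $-a$, attained only at $x=a$. For $z>0$ and $x,y\ge0$, put
$$\Lambda_z(x,y)=\kappa\beta x\,\mathbf 1\{x>y\}+\beta\phi(x|z)+\phi(y|1).$$
If $z\le1$, the unique minimizer is $(z,1)$.

Let $z>1$. On $\{x\le y\}$, the identity $\beta(1-s)=s$ gives
$$\Lambda_z=\beta\phi(x|z^s)+\phi(y|z^s)+s(y-x)\ln z\ \ge\ -(1+\beta)z^s,$$
with equality only at $(z^s,z^s)$. On $\{x>y\}$,
$$\Lambda_z=\beta\phi(x|ze^{-\kappa})+\phi(y|1)\ \ge\ -(1+\beta ze^{-\kappa}),$$
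with equality only at $(ze^{-\kappa},1)$. That point lies in $\{x>y\}$ when $z\ge\theta$. The second lower bound exceeds the first by $\Delta(z)$. Hence the minimizers are exactly
$$(x,y)=\begin{cases}(z,1),&z\le1,\\ (z^s,z^s),&1\le z\le\theta,\\ (ze^{-\kappa},1),&z\ge\theta,\end{cases}\tag{13}$$
with two choices at $z=\theta$. At each of them, $\Lambda_z=-(\beta x+y)$.

*Step 2: normalization.* Along (13), let $\chi(z)=(\beta x-y)/z^s$. On the three ranges it equals
$$\beta z^{1-s}-z^{-s},\qquad \beta-1,\qquad \beta e^{-\kappa}z^{1-s}-z^{-s}.$$
It is continuous at $1$, and by (7) it jumps by $2(1-\theta^{-s})>0$ at $\theta$. So $\chi$ is nondecreasing, with limits $-\infty$ at $0$ and $+\infty$ at $\infty$.

Let $\chi_-$ and $\chi_+$ be its left- and right-continuous versions, and put $g_\pm(\zeta)=\mathbb E_0[L^s\chi_\pm(\zeta L)]$. These are finite because $|\beta x-y|\le(1+\beta)(1+z)$. By monotone convergence, $g_-$ is left-continuous, has right limits $g_+$, and runs from $-\infty$ to $+\infty$. Therefore $\zeta=\sup\{t:g_-(t)\le0\}$ lies in $(0,\infty)$ and satisfies $g_-(\zeta)\le0\le g_+(\zeta)$.

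Since $F_0$ is atomless, we can split $\{\zeta L=\theta\}$ between the two choices so that (13), evaluated at $z=\zeta L$, has $\mathbb E_0[\beta x-y]=0$. Set $c=1/\mathbb E_0[y]$. Then $(cf_0y,\ c\beta f_0x)$ is the pair (8), and both entries are probability densities.

*Step 3: global optimality.* Keep these $\zeta,c$, and write an arbitrary attack as $\sigma_0=cf_0y$, $\sigma_1=c\beta f_0x$. The alarm region is $\{x>y\}$. Expanding the divergences gives
$$\kappa J=\ln(\beta\zeta c^2)+2+c\,\mathbb E_0[\Lambda_{\zeta L}(x,y)].$$
This also holds when $J=\infty$, since $\Lambda_{\zeta L}\ge-1-\beta\zeta L$. The pair (8) minimizes the integrand everywhere and makes the last term equal to $-2$. Any other minimizer must satisfy (13) almost everywhere. ∎

### B. Proof of Theorem 2

The rules form a closed, bounded, convex subset of $L^2(P_0)^N$, which is weakly compact. On this set $\Psi$ is convex by Hölder's inequality. It is norm continuous by bounded convergence, since $P_1\ll P_0$. So it is weakly lower semicontinuous and attains its minimum.

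Let $Q_1$ be the response (4) to $\delta$. The derivative of $\Psi$ at $\delta$ toward another rule $\delta'$ is
$$\kappa\sum_j\mathbb E_0[(\beta-q_{1,j})(\delta_j'-\delta_j)].$$
It is nonnegative for every $\delta'$ exactly when (5) holds with $q_{0,j}=1$. Thus minimizers and equilibrium rules coincide.

For two equilibria, (4) gives
$$D(Q_1\|Q_1')+D(Q_1'\|Q_1)=-\kappa\sum_j\mathbb E_0[(q_{1,j}-q_{1,j}')(\delta_j-\delta_j')].$$
Each product is nonnegative by (5), so $Q_1=Q_1'$. The risks agree by (6).

In (10), the mass of $\sigma_1$ is continuous in $\zeta$ and lies between $\beta\zeta e^{-\kappa}$ and $\beta\zeta$. So a normalizing $\zeta$ exists, and then (4) holds. The ratio $\sigma_1/f_0$ is below $\beta$ exactly when $\zeta L<1$, where $\delta=0$. It is above $\beta$ exactly when $\zeta L>e^\kappa$, where $\delta=1$. This is (5). ∎

### C. Proof of Theorem 3

The first lemma controls the effect of future rewards on the attack.

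**Lemma 1.** *Let $Q_1$ be the response (4) to any rule, and let $Y_j=L_je^{\kappa A_j}/Z$. Then $Y_j\le q_{1,j}$ and $\ln Z\le\kappa\sum_jP_M^j$. For every measurable $g:M^j\to[0,1]$,*
$$\mathbb E_{Q_1}[g]\le\mathbb E_0[Y_jg]+\kappa\sum_{k=j+1}^N\mathbb E_0[Y_k(1-\delta_k)].\tag{14}$$

*Proof.* The first claim follows from $A_N\ge A_j$. The second is Jensen's inequality applied to $1/Z=\mathbb E_{Q_1}[e^{-\kappa A_N}]$. For the third, $1-e^{-t}\le t$ gives
$$e^{\kappa A_N}=e^{\kappa A_j}+\sum_{k>j}(e^{\kappa A_k}-e^{\kappa A_{k-1}})\le e^{\kappa A_j}+\kappa\sum_{k>j}(1-\delta_k)e^{\kappa A_k}.$$
Multiply by $g/Z$, use $g\le1$ in the sum, and apply $\mathbb E_1$. ∎

*Part (a).* Markov's inequality and (11) give
$$P_0(\delta_j=1)\le\beta^{-u}e^{-j\rho_0(u)},\qquad P_1(\delta_j=0)\le\beta^{1-u}e^{-j\rho_1(u)}.$$
Since $Z\ge1$, we have $\mathbb E_0[Y_k(1-\delta_k)]\le e^{\kappa k}P_1(\delta_k=0)$. Apply (14) with $g=1-\delta_j$ and sum the geometric series.

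*Part (b).* Fix $\eta\in(0,1)$. Choose $v\in(0,u)$ with $\rho_1(v)<\rho_1(u)+\eta$, and choose $\rho$ with $\rho_0(v)<\rho<\rho_0(u)$. Let $G=F_v^{\otimes N}$. A change of measure gives
$$\mathbb E_G[\delta_j]\le G\Big(\prod_{k\le j}\frac{dF_v}{dF_0}(m_k)>e^{\rho j}\Big)+Ke^{j(\rho-\rho_0(u))}.$$
The right side depends on neither $N$ nor the rule, and tends to $0$ by the law of large numbers. Hence $\mathbb E_G[j-A_j]=o(j)$ uniformly.

By Markov's inequality and the law of large numbers, the event
$$B_j=\Big\{A_j\ge(1-\eta)j,\ \ \prod_{k\le j}\frac{dF_1}{dF_v}(m_k)\ge e^{-j(\rho_1(u)+\eta)}\Big\}$$
has $G(B_j)\to1$ uniformly. So $\mathbb E_G[(1-\delta_j)\mathbf 1_{B_j}]\ge1/2$ for all large $j$. Lemma 1 gives $Z\le e^{\kappa K}$. Therefore
$$P_M^j\ge Z^{-1}\,\mathbb E_1[(1-\delta_j)e^{\kappa A_j}\mathbf 1_{B_j}]\ge\tfrac12e^{-\kappa K}e^{-j(\rho_1(u)-\kappa+(1+\kappa)\eta)}.$$
Take $\eta$ with $(1+\kappa)\eta<\varepsilon$.

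*Part (c).* Comparing the best response with the attack $Q_0=Q_1=P_0$ gives $1-\bar P_M\le J/N\le\bar P_F+\lambda D(F_0\|F_1)$. ∎

### D. Proof of Theorem 4

The second lemma bounds the price of keeping the hypotheses confused, for any history-dependent attack.

**Lemma 2.** *For each $T\in(0,T_O)$ there is $K$ such that, for all $N$ and all attacks,*
$$D(Q_1\|P_1)+D(Q_0\|P_0)\ge T\sum_{j=1}^Ne_j-K.$$
*For attacks with $Q_0=P_0$, the same holds for each $T\in(0,T_H)$.*

*Proof.* First take one-message densities $\sigma_0,\sigma_1$. Let $g$ be $\ln L$ clipped to $[-n,n]$. Apply (3) to $\sigma_1$ with the function $-(1-s)g$, and to $\sigma_0$ with $sg$. Since $s/\beta=1-s$,
$$D(\sigma_1\|f_1)+\beta^{-1}D(\sigma_0\|f_0)\ge T_n-n\|\sigma_1-\sigma_0\|_1,\tag{15}$$
where $T_n=-\ln\mathbb E_1[e^{-(1-s)g}]-\beta^{-1}\ln\mathbb E_0[e^{sg}]$. By dominated convergence, $T_n\to(1+1/\beta)C(s)=T_O$.

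If $\sigma_0=f_0$, apply (3) to $\sigma_1$ with $-g$ instead. Then (15) holds with $T_n=-\mathbb E_0[g]-\ln\mathbb E_1[e^{-g}]$. This tends to $T_H$, by monotone convergence for the positive and negative parts of $g$ and dominated convergence for $e^{-g}\le1+1/L$.

In either case, fix $n$ with $\varepsilon=T_n-T>0$, and let $h=1-\int\sqrt{\sigma_0\sigma_1}$. The Cauchy-Schwarz inequality gives
$$n\|\sigma_1-\sigma_0\|_1\le n\sqrt{8h}\le\varepsilon+K'h,\qquad K'=2n^2/\varepsilon.$$
So the left side of (15) is at least $T-K'h$.

Now let $w_j=\min(q_{1,j},\beta q_{0,j})$. At each history with $w_j>0$, apply this bound to the two conditional densities of $m_{j+1}$, and let $h_j$ be their value of $h$. Set $h_j=0$ elsewhere. The chain rule weights the two conditional divergences by $q_{1,j}\ge w_j$ and $q_{0,j}\ge w_j/\beta$. Hence
$$D(Q_1\|P_1)+D(Q_0\|P_0)\ge T\sum_{j=0}^{N-1}e_j-K'\sum_{j=0}^{N-1}\mathbb E_0[w_jh_j].$$
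Let $a_j=\mathbb E_0[\sqrt{q_{0,j}q_{1,j}}]\in[0,1]$. Since $w_j\le\sqrt{\beta q_{0,j}q_{1,j}}$, we have $\mathbb E_0[w_jh_j]\le\sqrt\beta\,(a_j-a_{j+1})$. So the last sum is at most $\sqrt\beta$. Finally, $\sum_{j=0}^{N-1}e_j\ge\sum_{j=1}^Ne_j$ by (6). ∎

*Part (a), $\kappa<T_H$.* There is $u\in(0,1)$ with $C'(u)=\kappa$. By (11), $\gamma_H=\rho_0(u)=\rho_1(u)-\kappa>0$.

At equilibrium, $\delta_k<1$ implies $Y_k\le q_{1,k}\le\beta$. Thus $Y_k(1-\delta_k)\le\min(Y_k,\beta)$. The equilibrium rule minimizes $r_j$ against the equilibrium attack, so it does at least as well as the test $\mathbf 1\{Y_j>\beta\}$. By (14),
$$r_j\le Q_1(Y_j\le\beta)+\beta P_0(Y_j>\beta)\le\mathbb E_0[\min(Y_j,\beta)]+\kappa\sum_{k>j}\mathbb E_0[\min(Y_k,\beta)].$$
Since $Y_k\le L_ke^{\kappa k}$,
$$\mathbb E_0[\min(Y_k,\beta)]\le\beta^{1-u}\,\mathbb E_0[Y_k^u]\le\beta^{1-u}e^{-\gamma_Hk}.$$
Summing proves (12).

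Any family of rules with $r_j=O(e^{-\gamma_Hj})$ satisfies the hypotheses of Theorem 3(b) at this $u$. This gives both the matching lower bound and the optimality of $\gamma_H$.

*Part (a), $\kappa>T_H$.* Comparing the equilibrium attack with the deviations $Q_1=P_1$ and $Q_1=P_0$ gives
$$\frac{\lambda D(Q_1\|P_1)}N\le\min\{\bar P_M,\ \bar P_M+\bar P_F-1+\lambda T_H\}.$$
Let $(\pi_F,\pi_M)$ be a limit point of $(\bar P_F,\bar P_M)$. Put $t=\lambda T_H<1$ and $r=\pi_M+\beta\pi_F$. Then $r\le b$ by (6). Lemma 2 with $T\uparrow T_H$ yields
$$tr\le\pi_M,\qquad tr\le\pi_M+\pi_F-(1-t).\tag{16}$$
Add these with weights $1-b$ and $b$. Since $b\le\beta$, we get $tr\le r-b(1-t)$. Hence $r=b$.

If $\beta>1$, the second inequality in (16) reads $\pi_M+\pi_F\ge1=\pi_M+\beta\pi_F$. So $(\pi_F,\pi_M)=(0,1)$.

If $\beta<1$, then $\pi_M=\beta(1-\pi_F)$. The two inequalities become $\pi_F\le1-t$ and $\pi_F\ge1-t$. So $(\pi_F,\pi_M)=(1-t,\beta t)$.

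*Part (b).* Let $u^*$ maximize $C$. Then $C'(u^*)=0$ and $\rho_0(u^*)=\rho_1(u^*)=T_P$. The passive rule is the rule of Theorem 3(a) at $u^*$. For $\kappa<T_P$, Theorem 3(a) and (b) give the exponent.

Let $\kappa>T_P$, and fix $\kappa'\in(0,T_P)$. Theorem 3(a) and Lemma 1, used with $\kappa'$ in place of $\kappa$, show that $\ln\mathbb E_1[e^{\kappa'A_N}]=O(1)$. By (3),
$$D(Q_1\|P_1)\ge\kappa'N\bar P_M-O(1).$$
Fix $v\in(0,u^*)$. Under $G=F_v^{\otimes N}$, the walk $\ln L_j$ has drift $-C'(v)<0$, so $\mathbb E_G[A_N]=N-o(N)$. Since $Q_1$ is at least as good for the attacker as $G$,
$$\kappa N\bar P_M-D(Q_1\|P_1)\ge N(\kappa-\rho_1(v))-o(N).$$
Thus $(\kappa-\kappa')\liminf\bar P_M\ge\kappa-\rho_1(v)$. Let $v\uparrow u^*$ and $\kappa'\uparrow T_P$.

*Part (c).* In the observed game, $P_M^j\le r_j=e_j$. For each $T\in(0,T_O)$, Lemma 2 therefore gives
$$\kappa(J-N)\ge(T-\kappa)\sum_{j=1}^Nr_j-K.\tag{17}$$
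The undistorted attack has $J\le N$. If $\kappa<T_O$, choosing $T>\kappa$ in (17) bounds $\sum_jr_j$.

Let $\kappa>T_O$. Fix $a\in(0,b)$, put $G=F_s^{\otimes N}$, and consider the attack
$$Q_1'=aG+(1-a)P_1,\qquad Q_0'=\tfrac b\beta\,G+\big(1-\tfrac b\beta\big)P_0.$$
By convexity and (11), its two divergences sum to at most $Nb\,(\rho_1(s)+\rho_0(s)/\beta)=NbT_O$. Its likelihood ratio satisfies
$$\frac{q'_{1,j}}{q'_{0,j}}\le\frac\beta b\Big(a+\prod_{k\le j}\frac{dF_1}{dF_s}(m_k)\Big).$$
Since $F_s\ne F_1$, the product tends to $0$ in $G$-probability. As $a<b$, the probability of an alarm under $G$ tends to $0$. So this attack has average miss rate at least $a-o(1)$, and
$$\kappa(\inf J-N)\le N(bT_O-\kappa a)+o(N).$$
Together with (17), this gives $(\kappa-T)\liminf\bar r\ge\kappa a-bT_O$ for the attacks in the statement. Let $a\uparrow b$ and $T\uparrow T_O$. Since $\bar r\le b$, we conclude that $\bar r\to b$. ∎
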